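# Exact Computational Thresholds for Tensor Estimation Given Weak Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight vectors correlated with the latent factors allow a low rank tensor to be estimated efficiently from a nearly linear amount of data. We determine how much of this side information is necessary. Our lower bounds apply to all polynomial time algorithms, and assume only that rank one estimation is hard *without* side information. For Gaussian factors and noise, under a nondegeneracy condition, we find the exact mean squared error attainable in polynomial time, for every order and every multilinear rank. It is the error of message passing, and it can jump at an explicit threshold. For completing a $t$-order tensor from $m$ uniform samples in the hard regime, we show that $\Theta(n(n/m)^{1/(t-2)})$ active samples, collected in advance, are necessary and sufficient.

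## 1 Introduction

A low rank tensor of order $t$ and side $n$ has $O(n)$ parameters, yet known polynomial time algorithms need about $n^{t/2}$ noisy observations to estimate it. Yu and Xi [1] showed that this gap disappears when each mode comes with a weight vector that is not orthogonal to the latent factors. Averaging against the weights collapses the tensor to a matrix, and $n^{1+\kappa}$ samples then suffice. They also suggested obtaining the weights by actively sampling one whole fiber per mode.

How much side information is needed? There is a natural guess. Weights give estimates of the factors, which can serve as better weights. With too little side information this process stalls, and the guess is that no efficient algorithm gets any further.

This is an instance of the conjecture from statistical physics that message passing is optimal among efficient algorithms. The conjecture predicts exact constants. Standard hardness assumptions concern exponents, and say nothing about side information. We show that, in the models below, the prediction nevertheless follows from those assumptions.

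### 1.1 Related Literature

Barak and Moitra [2] connected the $n^{t/2}$ barrier in tensor completion to random XOR. The result of [1] is an upper bound, for side information of constant strength and balanced multilinear rank. Designed sampling schemes also avoid the barrier [3, 4], using $\Omega(n)$ designed entries.

In the Gaussian model, Richard and Montanari [5] computed how much side information message passing needs at rank one. Lesieur et al. [6] mapped the region where message passing falls short of the Bayes optimal error. Optimality of message passing has been proved, in related models, among first order methods [7] and constant degree polynomials [8]. Sharp low-degree thresholds for tensor models appear in [9]. Each of these lower bounds concerns a restricted class of algorithms.

Average case reductions cover all efficient algorithms. They locate the exponent for tensor PCA, starting from hypergraphic planted clique [10] or noisy XOR [11]. We know of no earlier reduction that gives the exact message passing threshold with side information.

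We borrow several ideas. The Gaussian conditioning argument is Bolthausen's [12]. The comparison of a quadratic Gibbs measure with a Gaussian goes back to the spherical spin glass [13]. In the sparse model we use cluster flips as in [14], Sellke's coupling [15], and the equation multiplication of [11].

### 1.2 Contributions

Our main contribution is a reduction showing that *side information below the threshold can be simulated*. The reduction draws its own instance and runs message passing until it stalls. It then replaces everything not yet learned by the secret of an instance that has no side information. This gives three results.

- Theorem 1 gives the exact polynomial time error in the Gaussian model.
- Theorem 2 gives the exchange rate between active and passive samples, up to a constant factor. Its algorithm needs only partial fibers, and no balance or conditioning assumption.
- Theorem 3 gives the exact polynomial time error for sparse completion of sign tensors, in the limit of small noise.

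## 2 Preliminaries

Fix $t\ge3$. We write $T_{(\ell)}$ for the unfolding along mode $\ell$, and $X^{\otimes t}\Lambda$ for the core $\Lambda$ multiplied by $X$ along every mode. The projections onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$. We write $\|\cdot\|$ for the operator norm and $D^+$ for the pseudoinverse. The error of an estimate is $\mathrm{MSE}=n^{-t}\|\hat T-T\|_F^2$.

"W.h.p." means with probability $1-o(1)$. Constants may depend on all parameters that do not vary with $n$. Algorithms may use real arithmetic and Gaussian sampling.

**Gaussian model.** Fix known parameters $\Lambda\in(\mathbb R^r)^{\otimes t}$, $A\in\mathbb R^{r\times r'}$ and $\lambda>0$. Let $T=X^{\otimes t}\Lambda$ with $X\in\mathbb R^{n\times r}$. We observe
$$T^{obs}=T+\sigma Z,\qquad W=XA+Z_0,\qquad \sigma^2=n^{t-1}/\lambda,$$
where $X,Z,Z_0$ have independent standard Gaussian entries. The columns of $W$ are the weight vectors. The total signal to noise ratio is that of $\lambda n$ samples with unit noise.

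Dividing the columns of $X$ among the modes gives the Tucker model with independent factors and any multilinear rank. We assume $\sum_\ell\Lambda_{(\ell)}\Lambda_{(\ell)}^\top\succ0$, so that no combination of columns is unused. We also write
$$Y=T^{obs}/\sigma=\theta(X)+Z,\qquad \theta(X)=X^{\otimes t}\Lambda/\sigma .$$

**Sparse model.** The tensor $T$ has entries in $[-1,1]$, and every unfolding has rank at most $r$. Observations are independent, unbiased, and lie in $[-1,1]$. The algorithm first makes $q$ active queries, each of which may depend on earlier answers. It then receives a Poisson($m$) number of observations at independent uniform locations.

In the **sign model**, $T=x_1\otimes\cdots\otimes x_t$ for uniform sign vectors $x_\ell$, and each observation is flipped with probability $\eta\in(0,\frac12)$. This is the sparse model for the tensor $(1-2\eta)T$.

## 3 Key Intuition in a Simple Setting

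Consider the sign model with $t=3$ and $m=\lambda n$. Call a coordinate of a mode a *vertex*, and suppose a fraction $\gamma$ of the vertices have known signs. Ignoring noise, a sample with two known vertices determines the third. Repeating this step, the known fraction stalls at the least solution of
$$a=1-(1-\gamma)e^{-\lambda a^2}.$$

The samples with exactly two unknown vertices now form a random graph of mean degree $2\lambda a(1-a)$. This number is also the derivative of the right side above. So the condition that makes the process stall also breaks this graph into small components.

Multiply the signs in each component by a common secret sign. The side information does not change, and neither does any sample with at most two unknown vertices. The other samples are noisy 3XOR equations in the secret signs, with no side information. Hence a plain 3XOR instance can be embedded in our problem, and any progress beyond the stalling point reveals its secret.

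### 3.1 Dense Weight Vectors

With Gaussian weight vectors no coordinate is known. The set of known vertices is replaced by a subspace $U$, and the graph by a random matrix on $U^\perp$. The stalling condition now makes a shift of that matrix positive definite. The unlearned part of $X$ is then comparable to a centered Gaussian with known, bounded covariance. Such a Gaussian is a bounded linear image of a secret, and linear maps can be applied to a noisy tensor without knowing its secret.

## 4 Algorithm

### 4.1 Formal Algorithm Statement

For $Q\in\mathbb R^{r\times r}$ define
$$\phi(Q)=\langle\Lambda,Q^{\otimes t}\Lambda\rangle,\qquad S(Q)=AA^\top+\lambda\nabla\phi(Q)=AA^\top+\lambda\sum_\ell\Lambda_{(\ell)}Q^{\otimes(t-1)}\Lambda_{(\ell)}^\top .$$
Let $F(Q)=I-(I+S(Q))^{-1}$. Both $S$ and $F$ are monotone on positive semidefinite matrices. Hence the sequence $Q_0=0$, $Q_{k+1}=F(Q_k)$ increases to the least positive semidefinite fixed point $Q_*$. Put
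$$D_0=S(0)^{1/2},\qquad D_k=(S(Q_k)-S(Q_{k-1}))^{1/2}.$$

Collapsing the data against $M\in\mathbb R^{n\times r}$ gives
$$H(M)=WA^\top+\sigma^{-1}\sum_\ell Y_{(\ell)}M^{\otimes(t-1)}\Lambda_{(\ell)}^\top .$$
The algorithm is an orthogonalized form of message passing. Start from $U_0=\{0\}$ and $M_0=0$, and repeat two steps.

*Step 1: Collapse.* With a fresh standard Gaussian matrix $\Xi_k'$, set
$$b_k=P_{U_k}^\perp\big(H(M_k)D_k^++\Xi_k'(I-D_kD_k^+)\big),\qquad U_{k+1}=U_k+\operatorname{col}(b_k).$$

*Step 2: Update.* Set $M_{k+1}=M_k+b_kD_k(I+S(Q_k))^{-1}$.

After a constant number $K$ of rounds, output $M_K^{\otimes t}\Lambda$.

### 4.2 A Variation for Sparse Samples

Split the passive samples at random into two halves.

**Phase 1 (Estimating subspaces).** For each mode $y$, choose a mode $z\ne y$ and perform $n_0$ trials, each as follows.

1. For every $\ell\ne y,z$, choose a random mode-$\ell$ fiber $f_\ell$ and a random set $I_\ell$ of $k$ coordinates. Query the fiber on $I_\ell$, and call the answers $w_\ell$.
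2. From the first half, keep the samples with $i_\ell\in I_\ell$ for all these $\ell$. Multiply each by $\prod_\ell w_\ell(i_\ell)$.
3. Treat the results as observations at $(i_y,i_z)$. Fit a matrix $\hat M$ by least squares, subject to max-norm at most $\sqrt r$ and entries in $[-1,1]$. This is a semidefinite program.

Let $P_y$ project onto the top $r$ eigenvectors of the average of $\hat M\hat M^\top$ over the trials.

**Phase 2 (Projection).** Sum the second half of the observations at each location and multiply by $2n^t/m$. Apply $P_1\otimes\cdots\otimes P_t$ to this tensor.

## 5 Theoretical Guarantees

Let $\tau$ be the odd member of $\{t,t+1\}$. Our two assumptions are forms of the usual conjectures for tensor PCA [5, 10] and noisy XOR [2, 11]. Neither involves side information.

**Assumption 1 (Tensor PCA).** Let $v$ be a uniform unit vector in $\mathbb R^N$ and $Z$ a standard Gaussian tensor. For every $c>0$, a polynomial time algorithm given $N^{\tau/4-1/8}v^{\otimes\tau}+Z$ finds a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\ge c$ only with probability $o(1)$.

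**Assumption 2 (Noisy XOR).** Let $s\in\{\pm1\}^N$ be uniform, and fix any $\kappa>0$ and $\eta\in(0,\frac12)$. A polynomial time algorithm given $N^{\tau/2-\kappa}$ independent uniform entries of $s^{\otimes\tau}$, each flipped with probability $\eta$, recovers $s$ only with probability $o(1)$.

Let $G=I-Q_*$, and let $\mathcal S$ be the derivative of $S$ at $Q_*$. The derivative of $F$ there is $\mathcal L(B)=G\,\mathcal S(B)\,G$. We call $Q_*$ *stable* if the spectral radius $\rho$ of $\mathcal L$ is less than 1.

We call the side information *generating* if no proper subspace of $\mathbb R^r$ contains $\operatorname{col}(A)$ and is closed under contracting $\Lambda$ with $t-1$ of its vectors, along any $t-1$ modes.

**Theorem 1.** *In the Gaussian model, let $e_*=\phi(I)-\phi(Q_*)$ and $\epsilon>0$.*

*(a) For a large enough constant $K$, the algorithm of Section 4.1 has $\mathrm{MSE}\le e_*+\epsilon$ w.h.p.*

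*(b) If $Q_*$ is stable and Assumption 1 holds, every polynomial time estimator has $\mathrm{MSE}\ge e_*-\epsilon$ w.h.p.*

*(c) If the side information is generating, then $Q_*$ is stable for all but finitely many $\lambda$.*

**Theorem 2.** *Let $q_*=n(n/m)^{1/(t-2)}$.*

*(a) For all $r$ and $\epsilon>0$ there is $C$ such that, for $Cn\le m\le n^{t/2}$, the algorithm of Section 4.2 uses at most $Cq_*$ queries and has $\mathbb E\,\mathrm{MSE}\le\epsilon$ on every tensor of the sparse model.*

*(b) Fix $\kappa,\epsilon>0$ and $\eta\in(0,\frac12)$. Let $n\le m\le n^{t/2-\kappa}$ and $a=(4tm/n)^{-1/(t-2)}$. Under Assumption 2, every polynomial time estimator with at most $an/2=\Theta(q_*)$ queries has $\mathrm{MSE}\ge1-a^t-\epsilon$ w.h.p. in the sign model. This holds even if the queries are answered without noise.*

**Theorem 3.** *In the sign model, let $m=\lambda n$ and $q=0$. Suppose each entry of each $x_\ell$ is revealed independently with probability $\gamma\in(0,1)$. Let $a_*$ be the least nonnegative solution of $a=1-(1-\gamma)e^{-\lambda a^{t-1}}$, and suppose $(t-1)\lambda a_*^{t-2}(1-a_*)<1$. Fix $\epsilon>0$.*

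*(a) For small enough $\eta$ and large $n$, a polynomial time estimator has $\mathbb E\,\mathrm{MSE}\le1-a_*^t+\epsilon$.*

*(b) Under Assumption 2, for every $\eta$, every polynomial time estimator has $\mathrm{MSE}\ge1-a_*^t-\epsilon$ w.h.p.*

### 5.1 Discussion

Consider Theorem 1 with $T=x_1\otimes x_2\otimes x_3$ and weight vectors $\sqrt\gamma\,x_\ell$ plus noise. Then $e_*=1-u^3$, where $u$ is the least nonnegative root of
$$\frac u{1-u}-\lambda u^2=\gamma .$$
For $\lambda>27/8$ the left side has a local maximum $\gamma_c(\lambda)$, and $\gamma_c\sim1/(4\lambda)$ as $\lambda\to\infty$. Above $\gamma_c$ the error is $O(1/\lambda)$. Below $\gamma_c$ every efficient estimator has error $1-O(\lambda^{-3})$, barely better than guessing zero.

The generating condition does not require balanced multilinear rank, and one weight vector per mode can satisfy it. For a superdiagonal core with independent factors and generic coefficients, repeated contraction between two modes produces a Vandermonde system, which spans each mode.

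By Theorem 2, with $n^{1+\kappa}$ passive samples in the hard regime, the right active budget is of order $n^{1-\kappa/(t-2)}$. This is polynomially less than the $tn$ proposed in [1].

The results have three limits. Theorem 1 needs Gaussian factors and a noisy observation of every entry. In the sparse model, the exact constant is obtained only as the noise tends to zero. Theorem 2(b) does not cover queries chosen after seeing the passive samples.

### 5.2 Proof Sketch

The reduction knows the factors of the instance it draws, so it can run an *oracle iteration*. This is Step 1 of Section 4.1, with $M_k=P_{U_k}X$, and with $D_k$ computed from $\tilde Q_k=M_k^\top M_k/n$ in place of $Q_k$. Run it for $K=\lceil C_0\log n\rceil$ rounds and put
$$U=U_K,\quad M=M_K,\quad \tilde Q=\tilde Q_K,\quad V=X-M,\quad h=P_U^\perp H(M),\quad \delta=\sqrt{\log n/n}.$$
Lemmas 1 to 3 assume that $Q_*$ is stable and that $C_0$ is a large constant.

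**Lemma 1.** *W.h.p., $\|\tilde Q-Q_*\|=O(\delta)$, $\|V^\top V-nG\|=O(n\delta)$, $\|h\|_F^2=O(\log n)$ and $\langle h,V\rangle=O(\log n)$.*

Split each mode as $U\oplus U^\perp$. Let $\Pi_j^U$, or simply $\Pi_j$, project onto the tensors with exactly $j$ modes in $U^\perp$. Then $\theta_j(V)=\Pi_j\theta(M+V)$ is homogeneous of degree $j$ in $V$. Let $\mathcal F$ record $W$, the matrices $\Xi_k'$, the subspaces $U_k$, the matrix $M$, and $\Pi_{\le2}Y$.

On $n\times r$ matrices $V'$ with columns in $U^\perp$, define self-adjoint operators by
$$\langle V',\mathcal YV'\rangle=2\langle Y,\theta_2(V')\rangle,\qquad \mathcal PV'=V'\big(G^{-1}+\mathcal S(G)\big)-\mathcal YV'.$$
Both are determined by $\mathcal F$.

**Lemma 2.** *There is a constant $c>0$ such that $\mathcal P\succeq cI$ w.h.p.*

Let $\mathbb P$ be the true law. Define a second law $\tilde{\mathbb P}$ by first drawing $\mathcal F$ as under $\mathbb P$. If $\mathcal P\succeq cI$, draw $V\sim N(0,\mathcal P^{-1})$ and set $X=M+V$. For $j\ge3$, let $\Pi_jY$ be $\theta_j(V)$ plus fresh standard noise.

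**Lemma 3.** *There are a constant $C$ and an event $\mathcal G$ with the following properties. We have $\mathbb P(\mathcal G)=1-o(1)$, the bounds of Lemmas 1 and 2 hold on $\mathcal G$, and $\tilde{\mathbb P}(\mathcal E)\ge n^{-C}\,\mathbb P(\mathcal E)$ for every event $\mathcal E\subseteq\mathcal G$.*

The law $\tilde{\mathbb P}$ can be generated from a tensor PCA instance, and repetition removes the factor $n^{-C}$. The sparse lower bounds follow Section 3. All proofs are in the appendix.

## References

[1] C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. *POMACS* 6(2), 2022.

[2] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[3] A. Zhang. Cross: efficient low-rank tensor completion. *Ann. Statist.* 47, 2019.

[4] H. Luo, A. Ma, L. Stephan and Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.

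[5] E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

[6] T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.

[7] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[8] A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

[9] D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

[10] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[11] G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

[12] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

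[13] J. Kosterlitz, D. Thouless and R. Jones. Spherical model of a spin-glass. *Phys. Rev. Lett.* 36, 1976.

[14] R. Swendsen and J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. *Phys. Rev. Lett.* 58, 1987.

[15] T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *J. Appl. Probab.* 20, 1983.

[16] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.

[17] A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

[18] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

[19] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica* 27, 2007.

[20] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

## Appendix A: Proofs

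We use one formula repeatedly. For $Q\succeq0$ and each pair of modes, apply $Q^{1/2}$ to $\sqrt\lambda\,\Lambda$ along the other $t-2$ modes. Let $B_i\in\mathbb R^{r\times r}$ range over the resulting slices along that pair, over all pairs. The product rule shows that the derivative of $S$ at $Q$ is
$$\mathcal S_Q(B)=\sum_i\big(B_iBB_i^\top+B_i^\top BB_i\big).\tag{1}$$
So $\mathcal S_Q$ is self-adjoint and preserves positive semidefiniteness. Write $\tilde{\mathcal S}=\mathcal S_{\tilde Q}$.

### A.1 Proof of Main Theorem

Part (a) is proved in Section A.2.

*Proof of Theorem 1(b).* Suppose an estimator has $\mathrm{MSE}<e_*-\epsilon$ with probability bounded below, for infinitely many $n$. Put $N=nr$. We first assume access to independent tensors
$$R_j=\sqrt{LN}\,v^{\otimes j}+Z^{(j)},\qquad 3\le j\le t,\tag{2}$$
where $v\in\mathbb R^N$ is any unit vector and $L$ is a large constant.

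*Step 1: Simulation.* Draw a Haar orthogonal matrix $O$ and an independent chi variable $\chi$ with $N$ degrees of freedom. Then $s=\chi Ov$ is standard Gaussian, and we view it as an $n\times r$ matrix. Independently draw an instance of the Gaussian model, run the oracle iteration, and keep only $\mathcal F$. Give up unless $\chi\le2\sqrt N$, $\tilde Q\preceq2I$ and $\mathcal P\succeq cI$.

Let $\mathcal A=\mathcal P^{-1/2}P_U^\perp$ and $V=\mathcal As$, so that $V\sim N(0,\mathcal P^{-1})$. Since $\|\mathcal A\|=O(1)$ and $\|M\|=O(\sqrt n)$,
$$\theta_j(V)=n^{-(j-1)/2}\mathcal M_j(s^{\otimes j})$$
for a known linear map $\mathcal M_j$ of norm $O(1)$ into the range of $\Pi_j$. The map
$$\mathcal B_j=n^{-(j-1)/2}\chi^j(LN)^{-1/2}\mathcal M_jO^{\otimes j}$$
has norm $O(L^{-1/2})$, which is at most 1 for large $L$. Define $\Pi_jY$ as $\mathcal B_jR_j$ plus independent Gaussian noise of covariance $\Pi_j-\mathcal B_j\mathcal B_j^*$. This equals $\theta_j(V)$ plus standard noise.

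On $\mathcal G$ we have thus sampled from $\tilde{\mathbb P}$, apart from the event $\chi>2\sqrt N$, which has probability $e^{-\Omega(n)}$. Run the estimator on $(\sigma Y,W)$. By Lemma 3, with probability $n^{-O(1)}$ both $\mathcal G$ holds and $\mathrm{MSE}<e_*-\epsilon$.

*Step 2: Decoding.* On that event $\|\hat T\|_F=O(n^{t/2})$. The tensor $T'=(I-\Pi_0)T$ satisfies
$$n^{-t}\|T'\|_F^2=\phi(X^\top X/n)-\phi(\tilde Q)=e_*+o(1).$$
Since $\|\hat T-T\|_F^2\ge\|T'\|_F^2-2\langle\hat T,T'\rangle$, we get $\langle\hat T,T'\rangle\ge\epsilon n^t/3$. Telescoping gives
$$T'=\sum_\ell\big(M^{\otimes(\ell-1)}\otimes V\otimes X^{\otimes(t-\ell)}\big)\Lambda .$$
So for some mode $\ell$ and column $i$ we have $\|\hat T_{(\ell)}^\top Ve_i\|=\Omega(n^{(t+1)/2})$.

Guess $\ell$ and $i$, and let $u=\hat T_{(\ell)}\xi$ for a standard Gaussian vector $\xi$. With constant probability, $\|u\|=O(n^{t/2})$ and $\langle u,Ve_i\rangle=\Omega(n^{(t+1)/2})$. The vector $O^\top\mathcal A^*(ue_i^\top)$ then has correlation $\Omega(1)$ with $v$.

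*Step 3: Amplification.* Fix $v$. Let $g\in[0,1]$ be the success probability of Steps 1 and 2 as a function of the noise in (2). Then $\mathbb Eg\ge n^{-C}$ for some $C$.

Start from (2) with $4L$ in place of $L$, and run the procedure on $\frac12R_j+\frac{\sqrt3}2Z'_j$ with fresh noise $Z_j'$. Given the input, the success probability is $\bar g$, the Ornstein–Uhlenbeck average of $g$ at correlation $\frac12$. At this correlation, reverse hypercontractivity [16] states that $\|\bar g\|_{-1}\ge\|g\|_{1/2}$. Hence
$$\mathbb E[1/\bar g]\le(\mathbb E\sqrt g)^{-2}\le n^{2C},$$
and $\bar g\ge n^{-2C-1}$ w.h.p. After $n^{2C+2}$ repetitions, the list of outputs w.h.p. contains a vector with correlation $\Omega(1)$ with $v$.

*Step 4: Obtaining (2).* Mix the tensor of Assumption 1 with $t-1$ pure noise tensors, using an orthogonal matrix with constant first column. This gives $t$ independent copies, with the signal divided by $\sqrt t$.

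Taking the trace over two modes and dividing by $\sqrt N$ lowers the order by two. It divides the signal by $\sqrt N$ and keeps the noise standard. Every odd order $j\ge3$ is therefore available with signal $\Omega(N^{j/4-1/8})\gg\sqrt N$.

For even $j\ge4$, take the first slice of the tensor of order $j+1$. Its signal is $v_1\cdot\Omega(N^{9/8})$, and w.h.p. $|v_1|\ge N^{-9/16}$, so this also far exceeds $\sqrt N$ in magnitude. Try every value of $v_1$ on a grid of mesh $N^{-2}$. For the nearest value, rescaling and adding noise produces the input of Step 3, up to total variation $o(1)$.

We now have polynomially many unit candidates. Select the one maximizing $|\langle R,\hat v^{\otimes\tau}\rangle|$ for an unused copy $R$. The noise in all these scores is $O(\sqrt{\log N})$ w.h.p., so the selected vector has correlation $\Omega(1)$ with $v$. This contradicts Assumption 1. ∎

*Proof of Theorem 1(c).* The range of $Q_{k+1}$ is spanned by $\operatorname{col}(A)$ and the contractions of $\Lambda$ with vectors in the range of $Q_k$. The generating condition therefore gives $Q_*\succ0$, and so $\nabla\phi(Q_*)\succ0$.

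As the least fixed point, $Q_*$ is a semialgebraic function of $\lambda$, hence differentiable outside a finite set. It is nondecreasing, so its derivative $J$ is positive semidefinite. Differentiating $Q_*=F(Q_*)$ gives
$$J=\mathcal L(J)+G\,\nabla\phi(Q_*)\,G .$$
Thus $J\succ0$ and $\mathcal L(J)\preceq\rho'J$ for some $\rho'<1$. It follows that $\|\mathcal L^k(I)\|=O(\rho'^k)$.

By (1), $\mathcal L^k$ has the form $B\mapsto\sum_iC_iBC_i^\top$. Cauchy–Schwarz then gives $\|\mathcal L^k(B)\|\le\|\mathcal L^k(I)\|\,\|B\|$, and so $\rho\le\rho'$. ∎

### A.2 Analysis of the Iteration

**Fresh noise.** In both iterations, $\operatorname{col}(M_k)\subseteq U_k$ and $P_{U_{k-1}}M_k=M_{k-1}$. The pair $(U_k,M_k)$ is determined by the *past*: $X$, $W$, the earlier $\Xi'$, and $\Pi_{\le1}^{U_{k-1}}Z$.

The signal part of $H(M_k)$ is $X\,S(X^\top M_k/n)$. For $u\perp U_k$, the noise part of $u^\top(H(M_k)-H(M_{k-1}))$ pairs $Z$ with tensors of the following kind. They have $u$ in one mode, and a vector from the range of $M_k^{\otimes(t-1)}-M_{k-1}^{\otimes(t-1)}$ in the others.

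That range is annihilated by $P_{U_{k-1}}^{\otimes(t-1)}$. These tensors are therefore orthogonal to the range of $\Pi_{\le1}^{U_{k-1}}$, and the noise is centered Gaussian given the past. Terms with $u$ in different modes are orthogonal. Computing the covariance with $M_k^\top M_{k-1}=M_{k-1}^\top M_{k-1}$ gives
$$P_{U_k}^\perp\big(H(M_k)-H(M_{k-1})\big)=P_{U_k}^\perp\big(X\Sigma_k'+\Xi_k\Sigma_k^{1/2}\big),\tag{3}$$
where
$$\Sigma_k'=S\big(\tfrac{X^\top M_k}n\big)-S\big(\tfrac{X^\top M_{k-1}}n\big),\qquad \Sigma_k=S\big(\tfrac{M_k^\top M_k}n\big)-S\big(\tfrac{M_{k-1}^\top M_{k-1}}n\big).$$
For $k=0$, the terms with index $-1$ are omitted.

After completion with auxiliary randomness, the $\Xi_k$ are independent standard Gaussian $n\times r$ matrices, independent of $X$. The same holds for $\bar\Xi_k=\Xi_kD_kD_k^++\Xi_k'(I-D_kD_k^+)$.**Geometry.** The matrix $[X,\bar\Xi_0,\dots,\bar\Xi_K]$ has $O(\log n)$ columns. W.h.p. its Gram matrix is $n(I+O(\delta))$ in operator norm, and we work on this event.

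For $\mathbf D=[D_0,\dots,D_k]$ of bounded norm, put $f=X\mathbf D+[\bar\Xi_0,\dots,\bar\Xi_k]$. Then $f^\top f/n=I+\mathbf D^\top\mathbf D+O(\delta)$ and $f^\top X/n=\mathbf D^\top+O(\delta)$. Consequently
$$P_{\operatorname{col}f}X=f\mathbf D^\top(I+\mathbf D\mathbf D^\top)^{-1}+O(\delta\sqrt n),\qquad \tfrac1nX^\top P_{\operatorname{col}f}X=I-(I+\mathbf D\mathbf D^\top)^{-1}+O(\delta).\tag{4}$$
This holds however $\mathbf D$ was chosen.

*Proof of Theorem 1(a).* Write $\approx$ for equality up to $o(\sqrt n)$ in probability. We show by induction that
$$M_k\approx P_{U_k}X,\qquad X^\top P_{U_k}X/n\to Q_k,\qquad P_{U_k}^\perp H(M_{k-1})\approx0 .$$
Given these statements up to $k$, both $\Sigma_k$ and $\Sigma_k'$ tend to $D_k^2$. So (3) yields
$$b_k\approx P_{U_k}^\perp(XD_k+\bar\Xi_k),\qquad P_{U_k}^\perp H(M_k)\approx b_kD_k .$$
The second relation gives the third statement for $k+1$.

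The first relation shows that $U_{k+1}$ is the column space of a matrix $\approx f$. Since $\mathbf D\mathbf D^\top=S(Q_k)$, equation (4) gives the second statement. Applying $P_{U_k}^\perp$ to the first formula in (4) gives
$$P_{U_{k+1}}X-P_{U_k}X\approx b_kD_k(I+S(Q_k))^{-1},$$
which proves the first statement.

The error therefore tends in probability to $\phi(I)-\phi(Q_K)$. This is below $e_*+\epsilon$ for large $K$. ∎

*Proof of Lemma 1.* In the oracle iteration $\Sigma_k=\Sigma_k'=D_k^2$. By induction, (3) gives exactly
$$b_k=P_{U_k}^\perp(XD_k+\bar\Xi_k),\qquad P_{U_k}^\perp H(M_k)=b_kD_k,\qquad U_{k+1}=\operatorname{col}f .$$
The matrix $\mathbf D\mathbf D^\top=S(\tilde Q_k)$ is bounded, because $\tilde Q_k\preceq X^\top X/n$. So (4) gives
$$\tilde Q_{k+1}=F(\tilde Q_k)+O(\delta).\tag{5}$$

We also need the increments
$$\Delta_{k+1}=\tilde Q_{k+1}-\tilde Q_k=\tfrac1nX^\top b_k(b_k^\top b_k)^{-1}b_k^\top X$$
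to precision $\delta^2$. The matrix $b_k^\top b_k/n$ is a Schur complement of $f^\top f/n$, so it is at least $(1-O(\delta))I$. Also $P_{U_k}^\perp X$ is a bounded combination of $X,\bar\Xi_0,\dots,\bar\Xi_{k-1}$, so
$$b_k^\top X/n=D_k(I-\tilde Q_k)+O(\delta).\tag{6}$$
Hence, for any fixed $\epsilon'>0$,
$$0\preceq\Delta_{k+1}\preceq(1+\epsilon')(I-\tilde Q_k)D_k^2(I-\tilde Q_k)+O(\delta^2)I.\tag{7}$$

By stability, $J=\sum_{k\ge0}\mathcal L^k(I)$ converges, and $\mathcal L(J)=J-I\prec J$. Thus $\mathcal L$ is a strict contraction on symmetric matrices in the norm
$$\|B\|_J=\min\{a:-aJ\preceq B\preceq aJ\}.$$
So $F$ is a contraction on a small ball around $Q_*$. By (5), the iterates enter this ball after a constant number of rounds and stay there. This gives $\tilde Q_K=Q_*+O(\delta)$.

In a ball of radius $\epsilon'$, the main term of (7) is $\mathcal L(\Delta_k)+O(\epsilon'\|\Delta_k\|)$. For small $\epsilon'$ we get
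$$\|\Delta_{k+1}\|_J\le\rho'\|\Delta_k\|_J+O(\delta^2)\qquad\text{with }\rho'<1 .$$
For large $C_0$ it follows that $\Delta_K=O(\delta^2)$, and so $D_K=O(\delta)$.

Since $h=b_KD_K$, we have $\|h\|_F^2=O(n\delta^2)$. By (6), $\langle h,V\rangle=\operatorname{tr}(D_Kb_K^\top X)=O(n\delta^2)$. Finally $V^\top V=X^\top X-n\tilde Q=nG+O(n\delta)$. ∎

### A.3 Positivity of the Precision Matrix

We use the following consequence of the spectrum inclusion theorem of [17] and Lehner's formula [18]. Let $\mathcal A_0$ be a deterministic symmetric matrix of size $d$, and $\mathcal Z$ a centered Gaussian one. Suppose $\|\mathbb E\mathcal Z^2\|=O(1)$, and the covariance matrix of the entries of $\mathcal Z$ has norm $O(1/d)$. Then w.h.p.
$$\lambda_{\max}(\mathcal A_0+\mathcal Z)\le\inf_{\mathcal N\succ0}\lambda_{\max}\big(\mathcal N^{-1}+\mathcal A_0+\mathbb E[\mathcal Z\mathcal N\mathcal Z]\big)+o(1).\tag{8}$$

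*Proof of Lemma 2.* Condition on $X$ and on everything the iteration has read, and assume the bounds of Lemma 1. The noise $\Pi_2Z$ is still fresh.

Write $M/\sqrt n$ as an isometry into $U$ times $\tilde Q^{1/2}$. In orthonormal coordinates, $\theta_2(V')$ is then the list of matrices $n^{-1/2}V'B_iV'^\top$, with $B_i$ as in (1) for $\tilde Q$. Therefore $\mathcal Y=\mathcal Y_0+\mathcal Z$, where
$$\langle V',\mathcal Y_0V'\rangle=\tfrac1n\big\langle V^\top V',\tilde{\mathcal S}(V^\top V')\big\rangle,\qquad \mathcal Z=n^{-1/2}\sum_i\big(Z_i\otimes B_i+Z_i^\top\otimes B_i^\top\big).$$
The $Z_i$ are independent standard Gaussian square matrices on $U^\perp$, so (8) applies.

We have $\mathbb EZ_iCZ_i^\top=(\operatorname{tr}C)I$ and $\mathbb EZ_iCZ_i=C^\top$. Writing $\operatorname{tr}_1$ for the partial trace over $U^\perp$, this gives
$$\mathbb E[\mathcal Z\mathcal N\mathcal Z]=I\otimes\tilde{\mathcal S}\big(\tfrac1n\operatorname{tr}_1\mathcal N\big)+O(\|\mathcal N\|/n).\tag{9}$$

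The map $B\mapsto G^{1/2}\mathcal S(G^{1/2}BG^{1/2})G^{1/2}$ is self-adjoint and similar to $\mathcal L$. Hence
$$\langle B,\mathcal S(B)\rangle\le\rho\,\|G^{-1/2}BG^{-1/2}\|_F^2\qquad\text{for all }B .$$
Since $V^\top V/n\to G$, it follows that $\mathcal Y_0\preceq(\rho+o(1))\,I\otimes G^{-1}$. Moreover $\mathcal Y_0$ has rank at most $r^2$.

Let $G'=G+\epsilon'J$, with $J$ from the proof of Lemma 1. For a small constant $\epsilon'$ and some $c>0$,
$$G'^{-1}+\mathcal S(G')-G^{-1}-\mathcal S(G)=-\epsilon'G^{-1}\big(J-\mathcal L(J)\big)G^{-1}+O(\epsilon'^2)\preceq-2cI.\tag{10}$$

Apply (8) with
$$\mathcal A_0=\mathcal Y_0-I\otimes(G^{-1}+\mathcal S(G)),\qquad \mathcal N=(I\otimes G'^{-1}-\mathcal Y_0)^{-1}.$$
For small $\epsilon'$, the operator $\mathcal N$ is positive and bounded. It differs from $I\otimes G'$ by an operator of rank at most $r^2$, so $\frac1n\operatorname{tr}_1\mathcal N=G'+o(1)$. By (9) and (10), $\lambda_{\max}(-\mathcal P)\le-2c+o(1)$. ∎

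### A.4 Comparison with a Gaussian

*Proof of Lemma 3.* The record $\mathcal F$ is built from successive orthogonal projections of $(X,W,Y)$. Each is chosen using only earlier ones and independent randomness. By induction, the conditional density of the remaining coordinates is proportional to the joint density
$$\exp\big(-\tfrac12\|X\|_F^2-\tfrac12\|W-XA\|_F^2-\tfrac12\|Y-\theta(X)\|_F^2\big).$$
In particular, given $\mathcal F$ and $V$, the law of $\Pi_{\ge3}Y$ is the same under $\mathbb P$ and $\tilde{\mathbb P}$.

Let $p$ be the true density of $V$ given $\mathcal F$. We have $\|\theta(M+V)\|_F^2=\lambda n\,\phi(\tilde Q+V^\top V/n)$, and $\|\theta_j(V)\|_F^2$ is the $j$th Taylor term of this expression. Up to an additive constant,
$$\log p(V)=\langle h,V\rangle+\tfrac12\langle V,\mathcal YV\rangle-\tfrac12\langle I+S(\tilde Q),V^\top V\rangle-\tfrac1{4n}\langle V^\top V,\tilde{\mathcal S}(V^\top V)\rangle .$$

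Call $\mathcal F$ *good* if it satisfies the bounds on $\tilde Q$, $h$ and $\mathcal P$ in Lemmas 1 and 2, and also $\mathbb E_p\|X^\top X-nI\|_F^2\le n\log n$. By Markov's inequality, $\mathcal F$ is good w.h.p. Fix a good $\mathcal F$.

Let $\nu=N(0,\mathcal P^{-1})$ and $E=V^\top V-nG$. Then $p=\nu e^\psi/\mathbb E_\nu e^\psi$, where
$$\psi(V)=\langle h,V\rangle+\langle B_0,E\rangle-\tfrac1{4n}\langle E,\tilde{\mathcal S}(E)\rangle,$$
$$2B_0=S(Q_*)-S(\tilde Q)+\mathcal S(G)-\tilde{\mathcal S}(G)=O(\delta).$$
Here we used $G^{-1}=I+S(Q_*)$.

Since $E=X^\top X-nI+n(Q_*-\tilde Q)$, we have $\mathbb E_p\|E\|_F^2=O(n\log n)$. We claim that the same bound holds under $\nu$.

Fix a symmetric $B$ with $\|B\|_F=1$. The vector field $V\mapsto\mathcal P^{-1}(VB)$ has constant divergence $\mathbb E_\nu\langle B,V^\top V\rangle$. The density $p$ has Gaussian tails, and $\nabla\log p=-\mathcal PV+\nabla\psi$. Integration by parts gives
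$$\mathbb E_\nu\langle B,E\rangle=\mathbb E_p\langle B,E\rangle-\mathbb E_p\big\langle\mathcal P^{-1}(VB),\nabla\psi\big\rangle .$$
We have
$$\|\nabla\psi\|_F\le\|h\|_F+O\big(\|V\|_F(\delta+\|E\|_F/n)\big),\qquad \|V\|_F^2=O(n+\|E\|_F),$$
so the right side is $O(n\delta)$. Under $\nu$, each entry of $E$ is a Gaussian quadratic form with variance $O(n)$. This proves the claim.

Because $\nu$ is centered, Jensen's inequality now gives
$$\log\mathbb E_\nu e^\psi\ge\mathbb E_\nu\psi\ge-O(\log n).$$
Let $\mathcal G$ be the event that $\mathcal F$ is good and all bounds of Lemma 1 hold. On $\mathcal G$ we have $\psi=O(\log n)$, and therefore $\nu/p\ge n^{-C}$. ∎

### A.5 Lower Bounds for Sparse Samples

Write $\lambda=m/n$. In Theorem 2(b), let $\Gamma_0$ be the set of vertices touched by queries. In Theorem 3, let $\Gamma_0$ be the set of revealed vertices, and let $a=a_*+\epsilon'$ for a small constant $\epsilon'$. In both cases $\Gamma_0$ is independent of the passive locations.

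Obtain $\Gamma_{k+1}$ from $\Gamma_k$ by adding each vertex that is the only one outside $\Gamma_k$ in some passive sample. Let $\Gamma$ be the final set. Join two vertices if they are the only two outside $\Gamma$ in some sample. Call the components of this graph on the complement of $\Gamma$ *clusters*.

**Lemma 4.** *Given $\Gamma$ and the sample locations with at most one vertex outside $\Gamma$, the other locations form a Poisson process of the original rate. W.h.p. $\Gamma$ has at most $an$ vertices in each mode, and every cluster has size at most $b=O(\log n)$.*

*Proof.* Whether $\Gamma$ equals a given set depends only on the samples with at most one vertex outside that set. This proves the first claim.

Let $\pi_{k,\ell}$ be the product of the densities of $\Gamma_k$ in the modes other than $\ell$, and let $\pi_{-1,\ell}=0$. Given the earlier rounds, the vertices of mode $\ell$ outside $\Gamma_k$ join independently, each with probability $1-e^{-\lambda(\pi_{k,\ell}-\pi_{k-1,\ell})}$. Equivalently, each vertex $w$ has an independent standard exponential threshold $\zeta_w$, and joins once $\lambda\pi_{k,\ell}\ge\zeta_w$.

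So the size bound holds provided each mode has at most $an$ vertices with $w\in\Gamma_0$ or $\zeta_w\le\lambda a^{t-1}$. We check this in each setting.

- In Theorem 2(b), at most $an/2$ vertices per mode lie in $\Gamma_0$. The number of small thresholds has mean at most $an/(4t)$, and $an\to\infty$.
- In Theorem 3, the fraction of such vertices tends to $1-(1-\gamma)e^{-\lambda a^{t-1}}$. This is less than $a$, because the derivative at $a_*$ is $(t-1)\lambda a_*^{t-2}(1-a_*)<1$. By the law of large numbers, a constant number of rounds also brings every density above $a_*-\epsilon'$.

The graph outside $\Gamma$ has independent edges. Its expected degrees are at most $(t-1)\lambda a^{t-2}\le\frac14$ in the first setting. In the second they are at most $(t-1)\lambda a^{t-2}(1-a_*+\epsilon')<1$. The usual exploration bound for subcritical random graphs gives components of size $O(\log n)$. ∎

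*Proof of Theorems 2(b) and 3(b).* Suppose an estimator has $\mathrm{MSE}<1-a^t-\epsilon$ with probability bounded below, for infinitely many $n$. For Theorem 3 this is no loss of generality, after halving $\epsilon$ and taking $\epsilon'$ small.

Put $N=tn$. Take an instance of Assumption 2 with secret $s$ and $N^{\tau/2-\kappa'}$ samples, where $\kappa'$ and the noise rate are small constants. Divide it into a constant number of batches.

*Step 1: Lower arities.* For odd $j\ge3$, keep the samples whose last $\tau-j$ indices form equal consecutive pairs. This gives $\Omega(N^{j/2-\kappa'})$ uniform samples of $s^{\otimes j}$.

For even $j<\tau$, group the samples by their first $\tau-j/2$ indices. Multiply the first two samples in each group that has two. This gives $\Omega(N^{j/2-2\kappa'})$ independent uniform samples of $s^{\otimes j}$.

Both counts hold w.h.p. Add further flips so that every noise rate equals $\eta$.

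*Step 2: Simulation.* Draw uniform signs $x'$, and use them to answer the queries or supply the revealed entries. Draw passive locations and compute $\Gamma$. Number the clusters within $[N]$, and let $c(w)$ be the cluster of $w$. Discard the locations with three or more vertices outside $\Gamma$. Define
$$x_w=x'_w\quad(w\in\Gamma),\qquad x_w=x'_w\,s_{c(w)}\quad(w\notin\Gamma).$$
Given $s$, the locations and the initial information, $x'$ is uniform outside $\Gamma_0$. So is $x$, which therefore has the correct joint law with the initial information and the locations. At every retained location $x$ and $x'$ give the same product, so we can generate those observations.

It remains to regenerate the discarded samples. Fix a set of $j\ge3$ modes, and consider the locations that lie outside $\Gamma$ in exactly these modes. Each determines a tuple of clusters in $[N]^j$. Each tuple has at most $B=\lceil b^j(an)^{t-j}\rceil$ preimages.

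Take a Poisson sample of $s^{\otimes j}$ with rate $Bm/n^t$ per tuple. Send each observation to one preimage, choosing each with probability $1/B$, and discard it with the remaining probability. Multiply its value by the product of $x'$ at the new location. This produces exactly the required rate and values.

The number of samples used is $O(b^jma^{t-j})$. In Theorem 3 this is $n\log^{O(1)}n$. In Theorem 2(b),
$$ma^{t-j}=O\big(n\lambda^{(j-2)/(t-2)}\big)=O\big(n^{j/2-\kappa/(t-2)}\big).$$
For small $\kappa'$, Step 1 supplies enough samples. By Lemma 4 the simulation is exact up to total variation $o(1)$.

*Step 3: Decoding.* Clip the estimate to $[-1,1]$. At least $(1-a^t)n^t$ locations have a vertex outside $\Gamma$. When the estimator succeeds, the sum of $\hat T(\mathbf i)T(\mathbf i)$ over these locations is at least $\epsilon n^t/2$.

Group them by the first mode in which they leave $\Gamma$. Some fiber $f$ of $\hat T$ then satisfies
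$$\Big|\sum_{w\notin\Gamma}f_wx_w\Big|\ge\frac{\epsilon n}{2t}.$$
Set $u_c=\sum_{w:\,c(w)=c}f_wx'_w$. Then $\|u\|_\infty\le b$ and $|\langle u,s\rangle|=\Omega(N)$.

Take fresh samples $(i,i_2,\dots,i_\tau,y)$, and let $\hat s_i$ be the sign of the sum of $y\,u_{i_2}\cdots u_{i_\tau}$ over those with first index $i$. Since $\tau-1$ is even, each term has mean $s_i\cdot\Omega(1)$. Each has size at most $b^{\tau-1}$. By Hoeffding's inequality, $N\log^{O(1)}N$ samples give $\hat s=s$ w.h.p.

Do this for every fiber, and keep the candidate that best fits $N\log^2N$ further samples. A wrong candidate differs from $s^{\otimes\tau}$ on at least a $1/N$ fraction of entries. It therefore fits as well as $s$ with probability only $e^{-\Omega(\log^2N)}$. We recover $s$ with probability bounded below, contradicting Assumption 2. ∎

### A.6 Upper Bounds for Sparse Samples

*Proof of Theorem 3(a).* Run $k$ rounds of the process in Section A.5. Give each new vertex the sign implied by the first sample that adds it, and give the other vertices the value zero. Output the tensor product of these vectors.

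For a large constant $k$, the proof of Lemma 4 shows that w.h.p. a fraction at least $a_*^t-\epsilon/2$ of the entries are assigned. Each assigned entry depends on at most $t^{k+1}$ observations, selected using locations alone. It is therefore wrong with probability at most $t^{k+1}\eta$. Taking $\eta$ small completes the proof. ∎

*Proof of Theorem 2(a).* In this proof all inner products and contractions are averages, and $\|\cdot\|_2$ is the corresponding norm. Let $\Sigma_\ell=T_{(\ell)}T_{(\ell)}^*$. It has rank at most $r$, and equals $\mathbb E[f_\ell f_\ell^*]$ for a random fiber $f_\ell$. Take $k=\lceil C_1q_*\rceil$, which is at most $n$ when $C$ is large.

Consider one trial. Let $M$ be the average of $T(\mathbf i)\prod_\ell w_\ell(i_\ell)$ over $i_\ell\in I_\ell$, for $\ell\ne y,z$. Let $M^0$ be the contraction of $T$ with the whole fibers $f_\ell$. Replacing one mode at a time gives $\mathbb E\|M-M^0\|_2=O(k^{-1/2})$.

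The matrix $M$ has rank at most $r$ and entries in $[-1,1]$, so its max-norm is at most $\sqrt r$ [19]. The retained samples are uniform, unbiased observations of $M$. Their expected number is
$$m'=\tfrac m2(k/n)^{t-2}\ge C_1^{t-2}n/2 .$$
The unit max-norm ball has Rademacher complexity $O(\sqrt{n/m'})$ [20]. Least squares therefore gives $\mathbb E\|\hat M-M\|_2^2=O(\sqrt{rn/m'})$.

Let $\hat\Psi$ be the average of $\hat M\hat M^*$ over the trials, and let $\Psi=\mathbb E[M^0M^{0*}]$, which has rank at most $r$. Then
$$\xi:=\mathbb E\|\hat\Psi-\Psi\|\le n_0^{-1/2}+2\,\mathbb E\|\hat M-M^0\|_2 .$$
This is as small as we wish for large constants $n_0$ and $C_1$. By Weyl's inequality, $\mathbb E\operatorname{tr}((I-P_y)\Psi)\le2r\xi$.

Let $T'$ be $T$ with $I-P_y$ applied along mode $y$. Independence of the fibers gives
$$\operatorname{tr}((I-P_y)\Psi)=\Big\langle T',\Big(\bigotimes_{\ell\ne y,z}\Sigma_\ell\Big)T'\Big\rangle .$$
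For any $\omega>0$, removing the eigenspaces of one $\Sigma_\ell$ with eigenvalue below $\omega$ lowers $\|T'\|_2^2$ by at most $r\omega$. Hence
$$\mathbb E\|T'\|_2^2\le(t-2)r\omega+2r\xi\,\omega^{-(t-2)}.$$

In Phase 2, each of the $r^t$ coefficients is estimated without bias and with variance at most $2/m$. Summing over the modes,
$$\mathbb E\,\mathrm{MSE}\le t\big((t-2)r\omega+2r\xi\,\omega^{-(t-2)}\big)+2r^t/m .$$
Choose $\omega$, then $\xi$, then $C$, so that this is at most $\epsilon$. The number of queries is $t(t-2)n_0k=O(q_*)$. ∎
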